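\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\DP}{\textsf{DPLL}($\mathcal T$)}
\newcommand{\LK}{\textsf{LK}$^p$($\mathcal T$)}
\newcommand{\unsat}{\textsf{UNSAT}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\non}[1]{{#1}^{\perp}}

\begin{document}
\title{Three lower bounds about proof-search in \DP\\ with a black-box theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper measures the cost of refuting a clause set that has a short \DP\ run, when the theory solver is a black box: the search sees the $n$ atoms only as names, and may ask whether a set of literals is consistent.

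Farooque, Lengrand and Mahboubi~\cite{FLM12} turn a given run, step by step, into a proof in the sequent calculus \LK, and leave aside the non-determinism of the search. A later bisimulation~\cite{FGLM13} matches the choices made on the two sides. We show that no black-box strategy makes those choices with polynomial overhead. Unlike the closest results on propositional proof-search~\cite{AM20,dR21}, our lower bounds need no complexity hypothesis. They allow randomisation, and hold even if the atoms are known to stand for linear constraints over $\mathbb Q$.

The first bound concerns backtracking. If a run of length $L$ exists, where $L\to\infty$ and $\log L=n^{o(1)}$, then the optimal worst-case number of theory calls is $n^{(1+o(1))\log_2L}$.

The second bound concerns runs that also learn theory lemmas and resolvents. For inputs of polynomial size with such a run of polynomial length, producing any such run, or any \LK\ proof with cuts on literals and clauses, takes time $2^{\Omega(\sqrt n)}$ in the worst case. Time $2^{O(\sqrt n\log^2n)}$ suffices.

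The third bound is that inputs of this kind can require $2^{2^{\Omega(\sqrt{\log n})}}$ calls merely to be recognised as unsatisfiable, with unlimited computation between calls. We do not know whether this last bound is tight.
\end{abstract}

\tableofcontents

\newpage
\section{Searching for refutations with backtracking}

This section determines how many theory calls are needed to refute a clause set that has a short run of basic \DP.

The simulations of~\cite{FLM12} translate such a run into a proof with polynomial overhead, but the run tells them which literal to split on. We ask what it costs to do without that advice. Lower bounds on the size of \DP\ proofs, such as~\cite{HHK15}, do not address this question, since their inputs have no short run.

Without a theory, Beame and Pitassi~\cite{BP96} find a tree-like refutation in time $n^{O(\log L)}$ when one of length $L$ exists, and de Rezende~\cite{dR21} gives a nearly matching bound conditional on the Exponential Time Hypothesis. With a black-box theory we obtain an unconditional bound, including the constant in the exponent. Related oracle models have been studied for invariant inference~\cite{FISS20} and for hidden constraints~\cite{BCZ13}. In the latter the oracle names a violated clause, and polynomially many queries suffice for SAT.

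\subsection{Preliminaries: black-box procedures and \LK}

\begin{definition}[Clauses and theories]
The negation of a literal $l$ is $\non l$. A \emph{clause} is a finite set of literals, written as a disjunction, and $\bot$ is the empty clause. An input $\phi$ is a finite set of non-empty clauses. Its number of atoms is $n$, and its number of literal occurrences is $|\phi|$. Logarithms are in base~$2$.

A set $\Delta$ of literals is \emph{contradictory} if it contains a literal and its negation. It \emph{falsifies} a clause $C$ if it contains the negation of every literal of $C$. It is \emph{consistent} in a theory $\T$ if it holds in some model of $\T$. We write $\neg\Delta$ for the clause $\bigvee_{l\in\Delta}\non l$, which is a \emph{theory lemma} if $\Delta$ is inconsistent. In particular, tautologies are theory lemmas.

A theory is \emph{linear} if each atom stands for a linear constraint over rational unknowns, and consistency means solvability in $\mathbb Q$. An atom is \emph{free} if it stands for $z=0$, where $z$ occurs nowhere else. Atoms whose meaning we do not specify are free.
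\end{definition}

\begin{definition}[Black-box procedures]
A \emph{black-box procedure} is a possibly randomised algorithm that receives $\phi$, with atoms given as bare names. Its only access to $\T$ is through \emph{calls}, each of which asks whether a finite set of literals is consistent.

The procedure is \emph{sound} if it answers \unsat\ with probability at most $1/3$ whenever $\T$ is linear and $\phi$ is satisfiable in $\T$. It \emph{refutes $\phi$ within $q$ calls} if, with probability at least $2/3$, it answers \unsat\ after at most $q$ calls.
\end{definition}

\begin{remark}
Listing the literals of $\phi$ implied by $\Delta$, or shrinking a conflict by deleting its literals one at a time, takes $O(n)$ calls. Offering these services therefore changes our bounds by a factor $O(n)$ at most. The model does not cover solvers that read the coefficients of the atoms, or that create atoms with a meaning of their choice.
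\end{remark}

\begin{definition}[Basic runs~\cite{NOT06,FLM12}]
A state $\Delta\|\phi$ consists of a \emph{trail} $\Delta$, which is a sequence of literals with some marked as decisions $l^d$, and a clause set. Three rules append to the trail an unassigned literal $l$ over the atoms of $\phi$:
\begin{itemize}
\item \emph{Decide} appends $l^d$.
\item \emph{Unit propagation} appends $l$ if $C\vee l\in\phi$ and $\Delta$ falsifies $C$.
\item \emph{Theory Propagate} appends $l$ if $\Delta,\non l$ is inconsistent.
\end{itemize}
Two rules apply when the trail falsifies a clause of $\phi$:
\begin{itemize}
\item \emph{Backtrack} replaces $\Delta_1,l^d,\Delta_2$ by $\Delta_1,\non l$, where $l^d$ is the last decision.
\item \emph{Fail} yields \unsat\ if there is no decision.
\end{itemize}
A \emph{basic run} on $\phi$ leads from $\emptyset\|\phi$ to \unsat. Its \emph{length} is its number of rule applications.
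\end{definition}

\begin{definition}[Proofs in \LK~\cite{FLM12}]
A clause $C$ is represented by a $\vee^-$-disjunction of its literals, so that $\non C$ is the $\wedge^+$-conjunction of their negations. A \emph{proof} of $\phi$ is a proof-tree of \LK\ concluding $\phi\vdash$, in which both cut-rules of~\cite{FLM12} are allowed. Figure~\ref{fig:lk} lists the rules that can occur in it. The \emph{size} of a proof counts all its nodes, including those in left branches of cuts.
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{|c|}
\hline\\[-6pt]
\dfrac{\Gamma\vdash[\non C]}{\Gamma\vdash}\ \textit{Focus}\ (C\in\Gamma,\ \non C\text{ positive})
\qquad
\dfrac{\Gamma\vdash[A]\quad\Gamma\vdash[B]}{\Gamma\vdash[A\wedge^+B]}\ \textit{And}
\\[14pt]
\dfrac{}{\Gamma\vdash[l]}\ \textit{Axiom}\ (l\text{ positive},\ \Delta_\Gamma,\non l\text{ inconsistent})
\qquad
\dfrac{}{\Gamma\vdash}\ \textit{Call}\ (\Delta_\Gamma\text{ inconsistent})
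\\[14pt]
\dfrac{\Gamma\vdash l}{\Gamma\vdash[l]}\ \textit{Release}\ (l\text{ negative})
\qquad
\dfrac{\Gamma,\non l\vdash}{\Gamma\vdash l}\ \textit{Store}
\qquad
\dfrac{\Gamma\vdash}{\Gamma\vdash}\ \textit{Polarise}
\\[14pt]
\dfrac{\Gamma,l\vdash\quad\Gamma,\non l\vdash}{\Gamma\vdash}\ \textit{Analytic cut}
\qquad
\dfrac{\Gamma,l_1,\ldots,l_t\vdash\quad\Gamma,(\non{l_1}\vee^-\cdots\vee^-\non{l_t})\vdash}{\Gamma\vdash}\ \textit{General cut}
\\[12pt]\hline
\end{array}
\]
\caption{\LK\ on clause sets. Here $\Delta_\Gamma$ is the set of members of $\Gamma$ that are literals. Conjunctions are positive. \emph{Polarise} declares an unpolarised literal positive, and its negation negative, in the tree above it. The atom of an analytic cut must occur in $\Gamma$.}
\label{fig:lk}
\end{figure}

\begin{lemma}[Closing a branch]\label{lem:close}
If the atoms of $\Gamma$ are polarised and $\Delta_\Gamma$ falsifies a clause $C\in\Gamma$, then $\Gamma\vdash$ has a cut-free proof-tree of size at most $4|C|$.
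\end{lemma}
\begin{proof}
If $C$ is a literal, use \emph{Call}. Otherwise use \emph{Focus} and $|C|-1$ instances of \emph{And}. Each resulting sequent $\Gamma\vdash[l]$ has $l\in\Gamma$. It is closed by \emph{Axiom} if $l$ is positive, and by \emph{Release}, \emph{Store} and \emph{Call} if $l$ is negative.
\end{proof}

\subsection{Upper bound}

As in~\cite{BP96}, we look for the smaller side of each split by trying all literals. To get the exact exponent we schedule these attempts by the ruler sequence, a device also used for parity games~\cite{LPSW22}.

\begin{definition}[Split trees]
Suppose that certain non-contradictory sets of literals over the $n$ atoms are called \emph{closed}, and that non-contradictory supersets of closed sets are closed. A \emph{split tree} for $\Delta$ is a binary tree with root $\Delta$ and closed leaves, in which each inner node $\Delta'$ has children $\Delta',l$ and $\Delta',\non l$ for a literal $l$ unassigned in $\Delta'$.
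\end{definition}

If $\Delta$ has a split tree with $s$ leaves, then every non-contradictory superset has one with at most $s$ leaves: skip the splits that the superset already decides.

\begin{lemma}[Search]\label{lem:search}
For $j\geq0$ there is a deterministic procedure $\Search_j(\Delta)$ that makes at most $(10n)^j$ tests of closedness, and either fails or returns a split tree for $\Delta$ with at most $(10n)^j$ leaves. It succeeds if $\Delta$ has a split tree with fewer than $2^{j+1}$ leaves.
\end{lemma}
\begin{proof}
$\Search_0$ tests $\Delta$. For $j\geq1$, $\Search_j$ maintains a set $\Delta'$, initially $\Delta$. A \emph{round of level $i$} goes through the $2n$ literals $l$, and runs $\Search_i(\Delta'\cup\{l\})$ unless $\non l\in\Delta'$. When that succeeds, there are two possibilities. If $l\in\Delta'$, the tree is complete and we stop. Otherwise we record a split on $l$, attach the returned tree on the side of $l$, and add $\non l$ to $\Delta'$.

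Define sequences $U_0=(0)$ and $U_i=(U_{i-1},i,U_{i-1})$. The procedure $\Search_j$ performs rounds of levels $(U_{j-1},j-1,U_{j-1})$. It then tests $\Delta'$, and succeeds if $\Delta'$ is closed. We prove the two claims by induction on $j$.
\begin{itemize}
\item Cost: Level $i$ occurs $2^{j-1-i}$ times in $U_{j-1}$, so the number of tests is at most
\[
1+2n\Big((10n)^{j-1}+\sum_{i<j}2^{j-i}(10n)^i\Big)\leq1+7n(10n)^{j-1}\leq(10n)^j.
\]
Each leaf of the returned tree comes from a different test.

\item Success: First, any sequence of natural numbers $\lambda_1,\ldots,\lambda_t$ with $\sum_a2^{\lambda_a}<2^{i+1}$ is bounded termwise by a subsequence of $U_i$. This is clear for $i=0$, and follows by induction on $i$ if the sum is below $2^i$. Otherwise, match the middle entry of $U_i$ with the first term at which the partial sum reaches $2^i$. The terms on either side of it have sum below $2^i$, and are matched inside the two copies of $U_{i-1}$.

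Now take a split tree for $\Delta$ with fewer than $2^{j+1}$ leaves. Walk from its root to a leaf, always choosing a child with the most leaves. Let $\non{l_1},\ldots,\non{l_t}$ be the literals added, and let $s_a$ be the number of leaves on the side of $l_a$. The numbers $\lambda_a=\lfloor\log s_a\rfloor$ are at most $j-1$, and $\sum_a2^{\lambda_a}<2^{j+1}$. So we can assign to $a=1,\ldots,t$, in order, distinct rounds of $\Search_j$ of levels at least $\lambda_a$.

Suppose that $\Delta'$ contains $\non{l_1},\ldots,\non{l_{a-1}}$ when the round assigned to $a$ reaches $l_a$. Either $\non{l_a}\in\Delta'$ already, or $\Delta'\cup\{l_a\}$ has a split tree with at most $s_a$ leaves and the recursive search succeeds. After that round we have therefore succeeded, or $\non{l_a}\in\Delta'$. If the final test is reached, $\Delta'$ contains a leaf of the given tree, and so is closed.\qedhere
\end{itemize}
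\end{proof}

\begin{theorem}\label{th:up1}
There is a deterministic black-box procedure that, for every theory and every $\phi$ with a basic run of length $L$, outputs a proof of $\phi$ whose cuts are all analytic. It makes at most $2(10n)^{\log L}$ calls and takes time $(10n)^{\log L}|\phi|^{O(1)}$.
\end{theorem}
\begin{proof}
Call $\Delta$ closed if it is inconsistent or falsifies a clause of $\phi$. One test costs one call.

The run yields a split tree for $\emptyset$, using the invariant of~\cite{FLM12}: the unfinished leaves are the current trail and the sets $\Delta_1,\non l$ for its prefixes $\Delta_1,l^d$. \emph{Decide} splits the current leaf. A propagation of $l$ also splits it, and the side of $\non l$ is closed. \emph{Backtrack} and \emph{Fail} finish the current leaf, which is closed. There are at most $L-1$ splits, hence at most $L$ leaves.

Run $\Search_j(\emptyset)$ for $j=0,1,\ldots,n$ until it succeeds, which it does by $j=\min(n,\lfloor\log L\rfloor)$. The recurrence of Lemma~\ref{lem:search} bounds the calls and, up to a polynomial factor, the time. To obtain a proof, polarise all atoms, turn each split into an analytic cut, and close each leaf by \emph{Call} or Lemma~\ref{lem:close}.
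\end{proof}

\subsection{Lower bound}

A conflict is hard to hide, because a large inconsistent set can be shrunk with few calls. We therefore surround the useful conflicts with useless ones, as in oracle lower bounds for matroids~\cite{JK82}.

\begin{definition}[The theories $\T_\B$]\label{def:hide}
Fix an integer $r\geq1$ and a set $X$ of literals on distinct atoms of $\phi$, partitioned into \emph{classes}. A set $Q\subseteq X$ is \emph{plain} if it has at most one literal in each class. A \emph{block} is a non-empty set of classes, and $Q$ \emph{covers} it if $Q$ meets each of those classes.

Let $\B$ be a family of pairwise disjoint blocks. A non-contradictory set $\Delta$ is consistent in $\T_\B$ exactly when $\Delta\cap X$ is plain, has at most $r$ elements, and covers no block of $\B$.
\end{definition}

\begin{lemma}[Linearity]\label{lem:linear}
Each $\T_\B$ is realised by a linear theory.
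\end{lemma}
\begin{proof}
Take the rational vector space with one basis vector per class, and quotient it by the sum of the vectors of each block. Give each literal of $X$ the vector of its class. As the blocks are disjoint, the vectors indexed by $Q$ are independent exactly when $Q$ is plain and covers no block.

Apply a linear map to $\mathbb Q^r$ that preserves the independence of all such families of size at most $r$. It exists because this asks only that finitely many non-zero polynomials in its entries do not vanish. Let $u_l$ be the resulting vector of $l$. Then $Q$ indexes an independent family exactly when it meets the three conditions of Definition~\ref{def:hide}.

Each minimal dependent set $Z\subseteq X$ carries a relation $\sum_{l\in Z}\mu_lu_l=0$ with all $\mu_l\neq0$. Choose rationals $c_l$ such that
\begin{equation}\label{eq:generic}
\textstyle\sum_{l\in Z}\mu_lc_l\neq0
\end{equation}
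for every such $Z$, and let $l$ stand for $\langle u_l,z\rangle=c_l$. The equations of $Q$ are then solvable exactly when $Q$ is independent.

It remains to satisfy the disequations. If the equations of an independent $Q$ implied that of some $l\in X\setminus Q$, then $Q\cup\{l\}$ would be dependent and solvable, which is impossible. A rational affine space is not a finite union of proper affine subspaces. So some solution of $Q$ violates all the other equations.
\end{proof}

\begin{lemma}[Hiding]\label{lem:hide}
Let $y$ be a random propositional model of $\phi$ such that the set $Y$ of literals of $X$ true in $y$ is always plain. Let $\B$ be a random family of pairwise disjoint blocks. Suppose that for every $Q\subseteq X$:
\begin{itemize}
\item[(a)] if $|Q|\geq r$ then $\Pr[Q\subseteq Y]\leq\varepsilon$;
\item[(b)] if $|Q|\leq r$ then $\Pr[Q\text{ covers a block of }\B]\leq\varepsilon$.
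\end{itemize}
If a sound procedure refutes $\phi$ within $q$ calls under every possible $\T_\B$, then $q\geq1/(6\varepsilon)$.
\end{lemma}
\begin{proof}
We first build a linear theory $\T_y$ in which $\phi$ is satisfiable. Take the vectors $u_l$ of $\T_\emptyset$. Their minimal dependent sets are the pairs within a class and the plain sets of size $r+1$. Put $c_l=0$ for $l\in Y$. Choose the other $c_l$ non-zero and such that~\eqref{eq:generic} holds whenever $Z\not\subseteq Y$. The point $z=0$, with suitable values for the free atoms, realises $y$.

Let $\Delta$ be non-contradictory and $Q=\Delta\cap X$. We claim that $\T_y$ and $\T_\emptyset$ agree on $\Delta$ unless $Q\subseteq Y$ and $|Q|\geq r$.
\begin{itemize}
\item $Q$ is dependent: Then $\T_\emptyset$ rejects $\Delta$. If $Q$ is not plain, it contains a pair from one class, and this pair is not included in $Y$. If $Q$ is plain then $|Q|>r$, and unless $Q\subseteq Y$ it has a subset of size $r+1$ not included in $Y$. In both cases $\T_y$ rejects $\Delta$ by~\eqref{eq:generic}.
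\item $Q$ is independent: Then $\T_\emptyset$ accepts $\Delta$. As in Lemma~\ref{lem:linear}, $\T_y$ can reject it only if $Q\cup\{l\}$ is dependent and solvable for some $l\in X\setminus Q$. A minimal dependent subset of $Q\cup\{l\}$ then lies in $Y$, so it is plain and has size $r+1$. Since $|Q|\leq r$, this forces $|Q|=r$ and $Q\subseteq Y$.
\end{itemize}

Fix the random choices of the procedure and consider its first $q$ calls under $\T_\emptyset$. By the claim and (a), $\T_y$ answers them all in the same way with probability at least $1-q\varepsilon$. By (b), so does $\T_\B$. Let $P$ be the probability that the procedure answers \unsat\ after at most $q$ calls under $\T_\emptyset$. Averaging over its random choices gives $2/3-q\varepsilon\leq P\leq1/3+q\varepsilon$.
\end{proof}

\begin{theorem}\label{th:low1}
Let $m\geq d\geq2$, $r=\lceil d\log m\rceil$ and $\phi=\{p_i\vee p'_i\mid1\leq i\leq m\}$. There is a family of linear theories under each of which $\phi$ has a basic run of length $5\cdot2^{d-1}-2$. A sound procedure that refutes $\phi$ within $q$ calls under all of them has $q\geq\frac16(m/r)^d$.
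\end{theorem}
\begin{proof}
Let $X$ consist of the $2m$ atoms, with classes $\{p_i,p'_i\}$. Let $y$ make exactly one atom of each class true, uniformly and independently. Let $\B$ consist of one uniformly random block of $d$ classes.

If $|Q|\geq r$ then $\Pr[Q\subseteq Y]\leq2^{-r}\leq m^{-d}$. If $|Q|\leq r$ then $Q$ meets $t\leq\min(r,m)$ classes, and covers the block with probability $\binom td/\binom md\leq(r/m)^d$. So Lemma~\ref{lem:hide} applies with $\varepsilon=(r/m)^d$.

For the run, let $i_1,\ldots,i_d$ index the block. Branch depth-first on $p_{i_1},\ldots,p_{i_{d-1}}$. Whenever \emph{Backtrack} produces $\non{p_i}$, add $p'_i$ by \emph{Unit propagation}. At the end of each branch the trail meets $d-1$ classes of the block. \emph{Theory Propagate} then negates both atoms of the last class, and \emph{Backtrack} or \emph{Fail} applies. The length is $2(2^{d-1}-1)+3\cdot2^{d-1}$.
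\end{proof}

\begin{corollary}\label{cor:exact}
Let $q(n,L)$ be the least $q$ such that some sound procedure refutes within $q$ calls every input with at most $n$ atoms, under every theory in which that input has a basic run of length at most $L$. If $n,L\to\infty$ with $\log L=n^{o(1)}$, then
\[
q(n,L)=n^{(1+o(1))\log L}.
\]
The same holds if only linear theories are considered.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{th:up1}. For the lower bound, take $m=\lfloor n/2\rfloor$ and $d=\lfloor\log L\rfloor-2$ in Theorem~\ref{th:low1}. Then $r=n^{o(1)}$.
\end{proof}

\begin{remark}
The lower bound assumes nothing about the reasoning done between calls. It applies to proof-search in all three formulations of \DP\ in~\cite{FLM12}, even if the search itself uses learning or cuts.
\end{remark}

\section{Searching for refutations with backjumping and lemma learning}

We now assume only that the input has a short run with learning, and show that no quasi-polynomial bound survives.

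The notion of a short run needs care. The rule $\T$-Learn of~\cite{NOT06,FLM12} may add any consequence of $\phi$ in $\T$, so every unsatisfiable input has a run of length two: learn $\bot$, then fail. We therefore use runs whose side-conditions can each be checked with at most one call.

\subsection{Preliminaries: refutations and elementary runs}

\begin{definition}[Refutations]
A \emph{refutation} of $\phi$ is a sequence of clauses ending with $\bot$, in which each clause $D$ satisfies one of the following:
\begin{itemize}
\item[(i)] $D$ contains a clause of $\phi$;
\item[(ii)] $D$ is a theory lemma;
\item[(iii)] for some literal $l$, there are earlier clauses $D_1\subseteq D\vee l$ and $D_2\subseteq D\vee\non l$.
\end{itemize}
This is resolution modulo $\T$~\cite{HHK15,RKG18} with weakening built in.
\end{definition}

While building a refutation, we call a clause \emph{available} if it satisfies (i) or (ii), or contains a clause already derived. A \emph{resolution step} derives $D$ from available clauses $D\vee l$ and $D\vee\non l$. If $\bot$ is available after $t$ steps, then there is a refutation of length at most $3t+1$.

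\begin{definition}[Elementary runs]
An \emph{elementary run} leads from $\emptyset\|\phi$ to \unsat\ by the basic rules and the following ones:
\begin{itemize}
\item \emph{$\T$-Learn} adds a clause over the atoms of the input that is a theory lemma, or follows from current clauses by (iii).
\item \emph{$\T$-Backjump} replaces a trail $\Delta_1,l^d,\Delta_2$ that falsifies a current clause by $\Delta_1,l'$. Here $l'$ is unassigned in $\Delta_1$, and $\Delta_1$ falsifies $C'$ for some current clause $C'\vee l'$.
\item \emph{$\T$-Forget} removes any clause, and \emph{Restart} empties the trail.
\end{itemize}
\end{definition}

The usual conflict analysis is a sequence of such learning steps. The short runs constructed below use only $\T$-Learn and Fail, so they are also runs in the sense of~\cite{FLM12}.

\begin{lemma}[Translations]\label{lem:trans}\leavevmode
\begin{itemize}
\item[(a)] A refutation of length $L$ over the atoms of $\phi$ yields, in polynomial time, an elementary run of length at most $L+1$ and a proof of size $O(nL)$.
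\item[(b)] A proof of size $N$, or an elementary run of length $N$, yields a refutation of length at most $4nN$. In the case of a run, the refutation uses only atoms of $\phi$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Stop the refutation at its first $\bot$. For the run, learn its clauses in order and apply \emph{Fail}. For the proof, polarise all atoms and introduce each non-empty clause $D$ by a general cut, continuing in the right premiss. The left premiss falsifies $D$. It is closed by Lemma~\ref{lem:close} in case (i), by \emph{Call} in case (ii), and by an analytic cut on $l$ and two uses of Lemma~\ref{lem:close} in case (iii). The final $\bot$ closes the remaining sequent in the same way.

(b) Consider first a proof. Suppose that $\neg\Delta_\Gamma\vee C$ is available for every $C\in\Gamma$. This holds at the root, and is preserved when literals are added to $\Gamma$. By induction on the proof-tree, we make available:
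\[
\neg\Delta_\Gamma\ \text{ for }\Gamma\vdash,\qquad
\neg\Delta_\Gamma\vee l\ \text{ for }\Gamma\vdash l,\qquad
\neg\Delta_\Gamma\vee l\ \text{ for each literal $l$ of $A$, for }\Gamma\vdash[A].
\]
\begin{itemize}
\item \emph{Call}, \emph{Axiom}: The required clause is a theory lemma.
\item \emph{Polarise}, \emph{And}, \emph{Release}, \emph{Store}: The premisses provide the required clauses.
\item \emph{Focus}: The premiss provides $\neg\Delta_\Gamma\vee\non l$ for each $l\in C$. Use these to remove the literals of $C$ from $\neg\Delta_\Gamma\vee C$, with one step each.
\item A cut on a single literal: One step combines the clauses of the premisses.
\item Any other general cut, on a clause $C$: The left premiss provides $\neg\Delta_\Gamma\vee C$. This is the supposition needed for the right premiss, which then provides $\neg\Delta_\Gamma$.
\end{itemize}
Each step is charged to a different cut or sequent $\Gamma\vdash[l]$, so there are at most $N$ steps. At the root, $\Delta_\Gamma$ consists of the unit clauses of $\phi$. If two of them are complementary, $\phi$ has a one-step refutation. Otherwise at most $n$ further steps remove the literals of $\neg\Delta_\Gamma$. Each of these adds at most two lines, so the length is at most $3N+1+2n$. This is at most $4nN$ for $n,N\geq2$. For $N=1$ no step precedes the removal of the unit clauses, giving length at most $1+2n$. For $n=1$, three lines suffice to refute $\phi$.

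Consider now a run. For a prefix $\Delta'$ of the trail, let $\delta(\Delta')$ be the clause of its negated decisions. We keep available all current clauses, and $\delta(\Delta')\vee l$ for all prefixes $\Delta'$ and all $l\in\Delta'$. Under this invariant, if $C\vee E$ is available and $\Delta'$ falsifies $C$, then at most $n$ steps make $\delta(\Delta')\vee E$ available.
\begin{itemize}
\item \emph{Unit propagation}, \emph{Theory Propagate}, \emph{$\T$-Backjump}: Take for $E$ the new literal, and for $\Delta'$ the trail before it. For \emph{Theory Propagate}, take $C=\neg\Delta'$.
\item \emph{Backtrack}, \emph{Fail}: Take $E=\bot$ and the whole trail. This gives $\delta(\Delta_1)\vee\non l$ and $\bot$ respectively.
\item \emph{$\T$-Learn} needs at most one step, and the other rules need none.
\end{itemize}
There are at most $nN$ steps, so the length is at most $3nN+1\leq4nN$.
\end{proof}

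\subsection{Upper bound}

The size-width method of~\cite{CEI96,BP96,BW01} works with a black-box theory. We give the argument, without optimising the logarithmic factors, in order to show that the exponent of the next lower bound is optimal.

\begin{theorem}\label{th:up2}
For each constant $c$ there is a deterministic black-box procedure that, for every theory and every $\phi$ with an elementary run of length at most $n^c$, outputs a proof of $\phi$ and an elementary run on $\phi$ in time $2^{O(\sqrt n\log^2n)}|\phi|^{O(1)}$.
\end{theorem}
\begin{proof}
Assume $n\geq2$ and put $w=\lceil\sqrt n\log n\rceil$. Call $\Delta$ closed if $\neg\Delta$ can be derived by (i)--(iii) using only clauses $\neg\Delta\vee C$, where $C$ has at most $w$ literals, all over the atoms of $\phi$. This property passes to supersets, by weakening every line. It can be tested in time $n^{O(w)}|\phi|^{O(1)}$, by making one call for each $C$ and saturating under (iii).

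By Lemma~\ref{lem:trans}(b), $\phi$ has a refutation $R$ of length $|R|\leq4n^{c+1}$. Call $D\in R$ \emph{fat} for $\Delta$ if it has no literal in $\Delta$ and more than $w$ unassigned literals.

If no clause is fat, then $\Delta$ is closed. Indeed, the clauses $\neg\Delta\vee D$, for those $D\in R$ with no literal in $\Delta$, form a derivation of the required kind. In case (iii), if $l$ is unassigned then both premisses are kept. If $l$ is assigned, say $\non l\in\Delta$, then $D_1$ is kept and $\neg\Delta\vee D_1\subseteq\neg\Delta\vee D$, so it serves as both premisses.

If there are fat clauses, some unassigned literal $l$ occurs in a fraction at least $w/2n$ of them, and we split on $l$. Adding $l$ removes that fraction, and adding $\non l$ creates no fat clause. A branch thus has at most $n$ moves, of which at most $b=1+\lfloor(2n/w)\ln|R|\rfloor=O(\sqrt n)$ are of the first kind. So $\emptyset$ has a split tree with at most $(n+1)^b$ leaves.

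Lemma~\ref{lem:search} finds a split tree with at most $(10n)^{b\log(n+1)}=2^{O(\sqrt n\log^2n)}$ tests. The derivations at its leaves, with one resolution step per split, form a refutation. Apply Lemma~\ref{lem:trans}(a).
\end{proof}

\subsection{Lower bound for producing a proof}

The next input claims that a complete binary tree of depth $k$ can be stored in $O(k)$ cells. The theory forbids the label of one leaf. Knowing that label, one refutes the claim by following a single branch.

This adapts the construction of Atserias and M\"uller~\cite{AM20}, whose short refutations come from Pudl\'ak~\cite{Pud03} and whose random restriction follows Dantchev and Riis~\cite{DR03}. To hide $k$ bits with hardness $2^{\Omega(k)}$, their analysis uses $\Omega(k^2)$ cells, hence $\Omega(k^3)$ atoms. Here each cell records its own depth, so all depths share the same $O(k)$ cells. This is what gives the optimal exponent $1/2$.

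\begin{definition}[The inputs $\phi_k$ and the theories $\T_\alpha$]
Let $m=18k+7$. Each \emph{cell} $v\in\{1,\ldots,m\}$ \emph{owns} the following atoms:
\begin{itemize}
\item $a_v$, meaning that $v$ is in use;
\item $h_{v,j}$ for $0\leq j\leq k$, meaning that $v$ has depth $j$;
\item $x_{v,i}$ for $1\leq i\leq k$, the bits of its label;
\item $p_{v,b,u}$ for $b\in\{0,1\}$ and cells $u\neq v$, meaning that $u$ is its $b$-child.
\end{itemize}
Write $x^1=x$ and $x^0=\non x$, and abbreviate $a_v\wedge h_{v,j}\wedge p_{v,b,u}$ by $G$. The clauses of $\phi_k$, written as implications, are the following, for all $u\neq v$, all $b,c\in\{0,1\}$ and $0\leq j<k$:
\[
\begin{array}{ll}
\text{(Root)}&a_1,\qquad h_{1,0};\\
\text{(Pointer)}&a_v\to\bigvee_{u\neq v}p_{v,b,u};\\
\text{(Child)}&G\to a_u,\qquad G\to h_{u,j+1},\qquad G\to x^b_{u,j+1};\\
\text{(Copy)}&G\wedge x^c_{v,i}\to x^c_{u,i}\qquad(1\leq i\leq j).
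\end{array}
\]
Thus $n=2m(k+m)=\Theta(k^2)$ and $|\phi_k|=O(n^2)$.

For $\alpha\in\{0,1\}^k$, a non-contradictory set is inconsistent in $\T_\alpha$ exactly when it includes $\{x^{\alpha_i}_{v,i}\mid1\leq i\leq k\}$ for some $v$. We write $\T_{\mathrm{free}}$ for the theory in which all atoms are free.
\end{definition}

Each $\T_\alpha$ is linear. To see this, apply Lemma~\ref{lem:linear} to the set $X$ of all literals $x^{\alpha_i}_{v,i}$, with singleton classes, one block per cell, and $r=|X|$.

\begin{lemma}[Following one branch]\label{lem:short}
Under every $\T_\alpha$, the input $\phi_k$ has a refutation of length $O(n^2)$.
\end{lemma}
\begin{proof}
By downward induction on $j$, we make available for all $v$ the clause
\[
K_{v,j}=\non{a_v}\vee\non{h_{v,j}}\vee\bigvee_{i\leq j}x^{1-\alpha_i}_{v,i}.
\]
For $j=k$ it is a theory lemma. For $j<k$, put $b=\alpha_{j+1}$. For each $u\neq v$, resolve $K_{u,j+1}$ with the three (Child) clauses and the $j$ (Copy) clauses with $c=\alpha_i$. This gives $K_{v,j}\vee\non{p_{v,b,u}}$ in $j+3$ steps. Resolving these clauses with (Pointer) gives $K_{v,j}$. Finally $K_{1,0}$ and (Root) give $\bot$. The total is $O(m^2k^2)$ steps.
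\end{proof}

\begin{lemma}[Hardness without the theory]\label{lem:hard}
Under $\T_{\mathrm{free}}$, every refutation of $\phi_k$ has length at least $2^{k-1}$.
\end{lemma}
\begin{proof}
Suppose there is a shorter one. Its theory lemmas are tautologies.

Define a random partial assignment $\rho$. It makes $a_1$ true and all atoms outside $\phi_k$ false. Independently for each $v\neq1$, it gives $a_v$ a uniform value, and if that value is false it gives independent uniform values to all other atoms owned by $v$. A cell is \emph{live} if $a_v$ is true.

A clause \emph{mentions} the owners of its atoms. Each literal owned by a cell $v\neq1$ is made true with probability at least $1/4$, independently for different cells. A clause that mentions more than $3k$ cells thus fails to be satisfied with probability at most $(3/4)^{3k}<2^{-k}$. So with probability above $1/2$, $\rho$ satisfies all such clauses of the refutation. By symmetry, with probability at least $1/2$ there are at least $1+(m-1)/2=9k+4$ live cells. Fix $\rho$ with both properties.

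A \emph{position} consists of:
\begin{itemize}
\item a set $S$ of live cells, with live cells $u_0(v),u_1(v)\neq v$ for each $v\in S$;
\item a labelling $\lambda$ of $S^+=\{1\}\cup S\cup\{u_b(v)\mid v\in S,\ b\in\{0,1\}\}$ by bit strings of length at most $k$, such that $\lambda(1)$ is empty, and $\lambda(u_b(v))=\lambda(v)b$ whenever $v\in S$ and $|\lambda(v)|<k$.
\end{itemize}
A position extends $\rho$ to the atoms owned by the cells $v\in S$. The atom $h_{v,j}$ is true exactly when $j=|\lambda(v)|$, and $p_{v,b,u}$ exactly when $u=u_b(v)$. The atom $x_{v,i}$ takes the $i$-th bit of $\lambda(v)$, or $0$ if there is none. Positions have three properties.
\begin{itemize}
\item Cells can be removed from $S$, by restricting the data, without changing the remaining values.
\item If $|S|\leq3k$, any live $v\notin S$ can be added to $S$ without changing existing values. Give $v$ the empty label if it has none. Since $|S^+\cup\{v\}|\leq9k+2$, there are two further live cells to serve as $u_0(v)$ and $u_1(v)$. Label them $\lambda(v)0$ and $\lambda(v)1$, or arbitrarily if $|\lambda(v)|=k$.
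\item No position falsifies a clause of $\phi_k$. For (Root) this follows from $\rho$ and $\lambda(1)$. Falsifying any other clause requires $v$ to be live and its pointers to be assigned, so $v\in S$. Then (Pointer) holds. If $G$ is true, then $j=|\lambda(v)|$, the cell $u$ is live and $\lambda(u)=\lambda(v)b$. So whenever the premisses of a (Child) or (Copy) clause are true, its conclusion is true or unassigned.
\end{itemize}

The position with $S=\emptyset$ falsifies $\bot$. Let $D$ be the first clause of the refutation that some position falsifies. As $\rho$ does not satisfy $D$, it mentions at most $3k$ cells, so we may assume $|S|\leq3k$. By the third property $D$ is not of kind (i), and it is not a tautology. So it is of kind (iii), for some literal $l$. If $l$ is unassigned, its owner is live and we add it to $S$. The position now falsifies $D_1$ or $D_2$, contradicting the choice of $D$.
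\end{proof}

\begin{theorem}\label{th:low2}
Under each of the linear theories $\T_\alpha$, the input $\phi_k$ has an elementary run of length $O(n^2)$ and a proof of size $O(n^3)$. Suppose that under each $\T_\alpha$, with probability at least $2/3$, a black-box procedure makes at most $q$ calls and outputs a proof of $\phi_k$ of size at most $q$, or an elementary run of length at most $q$. Then
\[
q\geq\frac{2^k}{8n}=2^{\Omega(\sqrt n)}.
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:short} and~\ref{lem:trans}(a).

Suppose $q<2^k/(8n)$. By Lemmas~\ref{lem:trans}(b) and~\ref{lem:hard}, no proof or elementary run of size at most $q$ is valid under $\T_{\mathrm{free}}$.

Fix the random choices of the procedure and execute it under $\T_{\mathrm{free}}$, stopping it if it attempts more than $q$ calls. Collect the sets of literals that it submits. If it outputs an alleged proof or run of size at most $q$, also collect the sets whose inconsistency is required by the side-conditions, at most one per node or rule application. This gives at most $2q$ sets.

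A non-contradictory set fixes at most one full label per cell. So $\T_\alpha$ and $\T_{\mathrm{free}}$ disagree on it for at most $m$ values of $\alpha$. Hence, for all but $2qm$ values of $\alpha$, the two theories agree on every collected set. For those $\alpha$ the execution is the same under $\T_\alpha$, and an output of size at most $q$ that is valid under $\T_\alpha$ would be valid under $\T_{\mathrm{free}}$. So the procedure fails for those $\alpha$.

Its probability of success, averaged over $\alpha$, is therefore at most $2qm/2^k<1/4$, a contradiction.
\end{proof}

\begin{remark}
A procedure running in time $q$ makes at most $q$ calls and writes at most $q$ nodes. So for $c>2$ the exponent $1/2$ in Theorem~\ref{th:up2} cannot be lowered. The lower bound allows general cuts on fresh free atoms.
\end{remark}

\subsection{Lower bound for theory calls alone}

Theorem~\ref{th:low2} depends on the obligation to write down a proof. Once $2^k>m$, the input $\phi_k$ is propositionally unsatisfiable, and unlimited computation would detect this without any call. We now remove that obligation, at the price of a weaker bound.

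The hidden lemmas will say that $w$ rows take all of $w^2$ values, after a secret shift of each row. Their short refutation adapts the quasi-polynomial proofs of the weak pigeonhole principle by Paris, Wilkie and Woods~\cite{PWW88} and by Maciel, Pitassi and Woods~\cite{MPW02}. The input supplies atoms for all small conjunctions, so it does not depend on the shifts. The probability estimate is akin to that for set disjointness under product distributions~\cite{BFS86}.

\begin{definition}[The inputs $\psi_d$ and the theories $\T^\gamma$]
Let $d\geq1$ and $w=2^d$. A \emph{row} is a string in $\{0,1\}^d$. A \emph{value} is a string in $\{0,1\}^{2d}$, that is, a concatenation $u_0u_1$ of two rows. There is an atom $e_\pi$ for each partial map $\pi$ from rows to values whose domain has at most $d$ elements. The clauses of $\psi_d$ are:
\[
\begin{array}{lll}
\text{(Start)}&e_\emptyset;\\
\text{(Extend)}&\non{e_\pi}\vee\bigvee_se_{\pi\cup\{v\mapsto s\}}&\text{if $|\pi|<d$ and $\pi$ is undefined at $v$;}\\
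\text{(Clash)}&\non{e_\pi}\vee\non{e_{\pi'}}&\text{if $\pi$ and $\pi'$ give different values to some row.}
\end{array}
\]
Counting the maps gives $\max(w^{2d},w^3+1)\leq n\leq(w^3+1)^d\leq2^{4d^2}$, and $|\psi_d|=O(n^2)$.

Let $X$ consist of the $w^3$ literals $\non{e_{\{v\mapsto s\}}}$, with singleton classes, and let $r=w^3/2$. For a total map $\gamma$ from rows to values, let $\B_\gamma$ consist of the $w^2$ pairwise disjoint blocks
\[
B_s=\{\non{e_{\{v\mapsto\gamma(v)\oplus s\}}}\mid v\text{ a row}\},
\]
where $s$ ranges over values and $\oplus$ is bitwise addition. We write $\T^\gamma$ for the linear theory $\T_{\B_\gamma}$.
\end{definition}

\begin{lemma}[Diagonalisation]\label{lem:diag}
Under every $\T^\gamma$, the input $\psi_d$ has a refutation of length $O(n^3)$.
\end{lemma}
\begin{proof}
The \emph{walk} of a row $\sigma$ under $\pi$ is the sequence of rows $v_0,\ldots,v_d$ with $v_0=\sigma$, in which $v_i$ is the left or right half of $\pi(v_{i-1})\oplus\gamma(v_{i-1})$ according to whether the $i$-th bit of $\sigma$ is $0$ or $1$. It is \emph{defined} if $\pi$ is defined at $v_0,\ldots,v_{d-1}$.

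For a string $\tau$ of length at most $d$ and a row $v$, let $W(\tau,v)$ be the set of those $\pi$ under which some row with prefix $\tau$ has a defined walk with $v_{|\tau|}=v$. Put $K(\tau,v)=\bigvee_{\pi\in W(\tau,v)}e_\pi$.

For the empty string $\tau$, each $K(\tau,v)$ is made available in at most $n$ steps. Begin with (Start). While the clause contains an atom $e_\pi$ under which the walk of $v$ is undefined, resolve it with (Extend) at the first row of that walk missing from $\pi$. Such a $\pi$ is defined only at earlier rows of the walk, so $|\pi|<d$. Each $\pi$ is treated at most once.

We now prove the following claim by downward induction on $j=|\tau|$. \emph{For any clause $E$, if $E\vee K(\tau,v)$ is available for all rows $v$, then $E$ can be made available in at most $t_j$ steps, where $t_d=2n^2$ and $t_j=n^2+(w+1)t_{j+1}$.}
\begin{itemize}
\item $j=d$: Take distinct rows $v,v'$. Any $\pi\in W(\tau,v)$ and $\pi'\in W(\tau,v')$ give the walk of $\tau$ different ends, so they give different values to some row. For each $\pi\in W(\tau,v)$, resolving $E\vee K(\tau,v')$ with (Clash) thus gives $E\vee\non{e_\pi}$. Resolving these clauses with $E\vee K(\tau,v)$ gives $E$. This takes at most $n^2+n$ steps.

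\item $j<d$: Fix rows $u_0,u_1$, and put
\[
E'=E\vee K(\tau0,u_0)\vee K(\tau1,u_1),\qquad\pi_v=\{v\mapsto\gamma(v)\oplus u_0u_1\}.
\]
Each $\pi\in W(\tau,v)$ is defined at $v$. If it agrees there with $\pi_v$, then its witnessing walk continues to $u_b$, where $b$ is the next bit of the starting row. In that case $\pi\in W(\tau b,u_b)$ and $e_\pi\in E'$. Otherwise $\non{e_\pi}\vee\non{e_{\pi_v}}$ is a (Clash) clause. So at most $n$ steps turn $E\vee K(\tau,v)$ into $E'\vee\non{e_{\pi_v}}$.

The clause $\bigvee_ve_{\pi_v}=\neg B_{u_0u_1}$ is a theory lemma, so $w$ more steps give $E'$. Doing this for all $u_0,u_1$ takes at most $w^3(n+1)\leq n^2$ steps.

For each $u_0$, apply the induction hypothesis to $\tau1$ and the clause $E\vee K(\tau0,u_0)$. Then apply it once to $\tau0$ and $E$. These $w+1$ applications make $E$ available.
\end{itemize}
Apply the claim to the empty string and $E=\bot$. The recurrence gives $t_0+n^2/w=(w+1)^d(t_d+n^2/w)$. Since $(w+1)^d\leq w^{2d}\leq n$, we get $t_0\leq3n^3$.
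\end{proof}

\begin{theorem}\label{th:low3}
Under each of the linear theories $\T^\gamma$, the input $\psi_d$ has an elementary run of length $O(n^3)$ and a proof of size $O(n^4)$. If a sound procedure refutes $\psi_d$ within $q$ calls under all of them, then
\[
q\geq\frac{2^w}{6w^2}=2^{2^{\Omega(\sqrt{\log n})}}.
\]
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:diag} and~\ref{lem:trans}(a).

Choose total maps $g$ and $\gamma$ from rows to values uniformly at random. Let $y$ make $e_\pi$ true exactly when $\pi\subseteq g$. This is a propositional model of $\psi_d$.

For $Q\subseteq X$, let $\theta_v$ be the fraction of values $s$ with $\non{e_{\{v\mapsto s\}}}\in Q$. The mean of the $w$ numbers $\theta_v$ is $|Q|/w^3$. By the inequality of arithmetic and geometric means:
\begin{itemize}
\item if $|Q|\geq r$ then $\Pr[Q\subseteq Y]=\prod_v(1-\theta_v)\leq2^{-w}$;
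\item if $|Q|\leq r$ then $\Pr[Q\text{ covers }B_s]=\prod_v\theta_v\leq2^{-w}$ for each of the $w^2$ values $s$.
\end{itemize}
So Lemma~\ref{lem:hide} applies with $\varepsilon=w^22^{-w}$. Finally, $n\leq2^{4d^2}$ gives $w\geq2^{\sqrt{\log n}/2}$.
\end{proof}

\begin{remark}
This bound exceeds $2^{(\log n)^c}$ for every constant $c$ and large $n$. A polynomial run with backtracking thus guarantees that quasi-polynomially many calls suffice (Theorem~\ref{th:up1}), whereas a polynomial run with learning does not. When only calls are counted, a gap remains between Theorems~\ref{th:low3} and~\ref{th:up2}, and we leave it open.
\end{remark}

\end{document}
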